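\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage{parskip}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WLDn}{\widehat{\mathrm{WLD}}_{p,n}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\begin{center}
\Large\bf Weighted lens depth: Minimax rates of estimation
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The weighted lens depth is the lens depth of a distribution computed in its own Fermat metric. Cholaquidis, Fraiman, Gamboa and Moreno stated that it can be estimated at an almost parametric rate whenever the density is positive and $C^2$. We show that no estimator has this property in dimension $d\ge2$, and we find the optimal rates for $C^s$ densities, $s>3$, on any known closed manifold. At a point, the rate is $n^{-(s+1)/(2s+d)}$ for $d\ge3$ and $\sqrt{\log n/n}$ for $d=2$. We also obtain the exact uniform rates and a central limit theorem. The main tool is an expansion of the depth with an almost quadratic remainder, which requires no assumption on reach or on the cut locus.
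\end{abstract}

\section{Introduction}

Depth functions order the points of a space from the centre of a distribution outwards. The halfspace depth of Tukey \cite{tukey} and the simplicial depth of Liu \cite{liu} rely on a linear structure. The \textit{lens depth} of Liu and Modarres \cite{lm} needs only a distance $\rho$:
\[
\mathrm{LD}(x)=\PP\big(\max\{\rho(x,X_1),\rho(x,X_2)\}\le\rho(X_1,X_2)\big),
\]
where $X_1,X_2$ are independent observations. When $\rho$ is known, its sample version is a $U$-statistic. Uniform consistency and limit laws in that case are studied in \cite{cfm,geenens}.

The \textit{weighted lens depth} $\mathrm{WLD}_p$ of Cholaquidis, Fraiman, Gamboa and Moreno \cite{cfgm} takes for $\rho$ the Fermat distance of order $p$, which depends on the unknown density when $p>1$. It has been used for classification \cite{cfgm} and for uncertainty quantification \cite{nguyen}. The main theorem of \cite{cfgm} (Theorem 2 of the arXiv version, to which we refer throughout) concerns an estimator $\WLDn$ built from shortest paths through the sample. For a positive $C^2$ density, and under a reach assumption on geodesic spheres called Condition I, it states that
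\begin{equation}\label{claim}
\beta_n|\WLDn(x)-\mathrm{WLD}_p(x)|\to0\quad\text{a.s.},\qquad\text{whenever }\ n/(\beta_n^2\log n)\to\infty .
\end{equation}

Most related theory concerns the distance. Its sample version is consistent \cite{hwang,groisman,fernandez}, with rates given in \cite{little} for uniform densities and in \cite{garcia} locally on manifolds. Kernel density estimators were plugged into such distances in \cite{sajama}. For a known conformal factor on an unknown domain, \cite{taupin} obtains the rate $(\log n/n)^{1/d}$. We know of no earlier lower bound or limit law for $\mathrm{WLD}_p$ with $p>1$.

For $p>1$ and $d\ge2$ we obtain three kinds of results. \textbf{A correction}: Statement \eqref{claim} is false, and it remains false for any other estimator. For a generic $C^2$ density, no rate $n^{-\kappa}$ with $\kappa>4/9$ holds. \textbf{Optimal rates}: For $C^s$ densities with $s>3$ we determine the pointwise and uniform minimax risks up to constants. Their exponent is $(s+1)/(2s+d)$, whereas transferring the error of a density estimator gives only $s/(2s+d)$. Our estimator also yields confidence intervals. \textbf{Generality}: The results hold on every closed manifold, without Condition I. The manifold is assumed known.

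The statistical devices we use are classical: one-step correction with sample splitting \cite{bkrw,bm}, testing against mixtures \cite{bm,tsybakov}, and a Baire category argument. The first variation of a distance is an integral along a geodesic, as in travel time tomography \cite{shara}. The new work lies in controlling the remainder for the depth, where a discontinuous kernel is applied to a distance that is not differentiable.

\subsection{Outline}

Section \ref{s:not} fixes the notation. Section \ref{s:wld} recalls the depth and shows that $\WLDn$ is uniformly consistent. Section \ref{s:main} contains the expansion, the new estimator and the lower bounds. The proofs are collected in the Appendix.

\section{Notation}\label{s:not}

Throughout, $(M,g_1)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho_1$, closed balls $B(x,r)$ and volume $\nu$. We fix $p>1$ and put $\alpha=(p-1)/d$. The sample $\mathcal X_n=\{X_1,\dots,X_n\}$ is iid with law $P_f=f\,d\nu$. Smooth means $C^\infty$.

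H\"older norms are computed in a fixed finite atlas, normalized so that $\|1\|_{C^s}=1$ and $\|\cdot\|_{C^2}\le\|\cdot\|_{C^s}$ for $s\ge2$. We write $\F_s(R)$ for the set of densities with $f\ge1/R$ and $\|f\|_{C^s}\le R$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $(M,g_1)$, $p$, $s$, $R$ and fixed auxiliary choices such as the atlas. For $\Lambda\in\{1,\log n\}$ we set
\[
a_n(\Lambda)=\begin{cases}\sqrt{\Lambda\log n/n},& d=2,\\[2pt] (\Lambda/n)^{(s+1)/(2s+d)},& d\ge3.\end{cases}
\]

\section{Weighted lens depth on manifolds}\label{s:wld}

\subsection{Basic concepts}

The Fermat distance $\rho_f$ is the distance of the metric $G_f=f^{-2\alpha}g_1$, that is, the infimum of $\int_\gamma f^{-\alpha}$ over curves joining two points. To display the dependence on $f$, we write $D_f(x)$ for $\mathrm{WLD}_p(x)$:
\[
D_f(x)=P_f^{\otimes2}\{F_{f,x}\ge0\},\qquad F_{f,x}(y,z)=\rho_f(y,z)-\max\{\rho_f(x,y),\rho_f(x,z)\}.
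\]
Let $L_p(y,z)$ be the minimum of $\sum_i\rho_1(x_i,x_{i+1})^p$ over chains from $y$ to $z$ with intermediate points in $\mathcal X_n$. Then $\WLDn(x)$ is the proportion of pairs $i<j$ for which $\max\{L_p(x,X_i),L_p(x,X_j)\}<L_p(X_i,X_j)$.

\begin{theorem}[Hwang--Damelin--Hero \cite{hwang}]\label{t:hdh}
Let $f$ be continuous and positive. There is a constant $C(d,p)>0$ with the following property. Given $\epsilon,b>0$, there is $\theta_0>0$ such that, for all large $n$,
\[
\PP\Big(\sup_{\rho_1(y,z)\ge b}\Big|\frac{n^\alpha L_p(y,z)}{\rho_f(y,z)}-C(d,p)\Big|>\epsilon\Big)\le\exp\big(-\theta_0n^{1/(d+2p)}\big).
\]
\end{theorem}

The constant $\theta_0$ depends on $\epsilon$. The argument for \eqref{claim} in \cite{cfgm} integrates a tail bound derived from Theorem \ref{t:hdh} over all thresholds down to zero while keeping $\theta_0$ fixed. That step is not valid.

\subsection{Some properties}

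\begin{proposition}[Stability]\label{p:stab}
Let $f,\tilde f\in\F_2(R)$, $x,x'\in M$ and $t>0$. Then
\begin{itemize}
\item[(a)] $\nu^{\otimes2}\{|F_{f,x}|\le t\}\le Ct$;
\item[(b)] $|D_f(x)-D_{\tilde f}(x')|\le C(\|f-\tilde f\|_\infty+\rho_1(x,x'))$.
\end{itemize}
\end{proposition}

Part (a) takes the place of Condition I. It gives the following guarantee for the original estimator.

\begin{proposition}[Uniform consistency]\label{p:graph}
Let $f\in\F_2(R)$ and $\Delta_n=\|n^\alpha L_p/C(d,p)-\rho_f\|_\infty$. Almost surely, $\Delta_n\to0$ and, for all large $n$,
\[
\|\WLDn-D_f\|_\infty\le C\big(\Delta_n+\sqrt{\log n/n}\big).
\]
\end{proposition}

In the unweighted case $p=1$ the same proof applies with $\Delta_n=0$. Thus \eqref{claim} does hold for $p=1$, even uniformly in $x$.

\section{Main results}\label{s:main}

\subsection{An expansion of the depth}

\begin{theorem}\label{t:exp}
Let $f\in\F_2(R)$ be smooth and let $x\in M$. The function $\psi_{f,x}$ given explicitly by \eqref{psi} below satisfies
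\begin{equation}\label{pole}
c\,\rho_1(x,u)^{1-d}-C\le\psi_{f,x}(u)\le C\rho_1(x,u)^{1-d},\qquad u\ne x.
\end{equation}
For every $\tilde f\in\F_2(R)$, with $\epsilon=\|\tilde f-f\|_{C^1}$,
\begin{equation}\label{expansion}
\Big|D_{\tilde f}(x)-D_f(x)-\int_M\psi_{f,x}\,(\tilde f-f)\,d\nu\Big|\le C\epsilon^2\log(2+1/\epsilon).
\end{equation}
\end{theorem}

The constants involve only two derivatives of $f$. The pole in \eqref{pole} arises because the geodesics from $x$ to all the data points cross the same small neighbourhood of $x$, so an error made there is not averaged out. The pole is integrable but not square integrable, which is what excludes a parametric rate.

\subsection{Consistency of the estimator}

Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $(O_i,\varphi_i)$ be a finite atlas, $(\pi_i)$ a smooth partition of unity subordinate to it, and $m_i$ the density of $\nu$ in the $i$th chart. Let $K$ be a smooth compactly supported kernel on $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Define
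\[
\hat f(u)=\frac1{n_1h^d}\sum_{j\le n_1}\ \sum_{i:\,u,X_j\in O_i}\frac{\pi_i(X_j)}{m_i(u)}\,K\Big(\frac{\varphi_i(u)-\varphi_i(X_j)}h\Big).
\]
For small $h$ this function is smooth and has integral one. Fix $R'\ge R$, large enough in terms of $R$. If $\hat f\notin\F_2(R')$, set $T_n=0$. Otherwise, given a radius $b>0$, let $\hat\psi_x=\psi_{\hat f,x}\I_{M\setminus B(x,b)}$ and
\[
T_n(x)=D_{\hat f}(x)+\frac1{n_2}\sum_{j>n_1}\hat\psi_x(X_j)-\int_M\hat\psi_x\hat f\,d\nu .
\]
To estimate the whole function, fix a $1/n$-net of $M$ with $O(n^d)$ points, and let $T_n^*(x)$ be the value of $T_n$ at a net point nearest to $x$.

\begin{theorem}\label{t:up}
Let $s>3$, $f\in\F_s(R)$ and $x\in M$. The bounds below hold for $n\ge n_0$, with $n_0$ independent of $f$ and $x$.
\begin{itemize}
\item[(a)] (Pointwise rate) If $h=b=n^{-1/(2s+d)}$, then $\EE|T_n(x)-D_f(x)|\le Ca_n(1)$.
\item[(b)] (Uniform rate) If $h=b=(\log n/n)^{1/(2s+d)}$, then
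\[
\|T_n^*-D_f\|_\infty\le Ca_n(\log n)
\]
with probability at least $1-2n^{-2}$. The bound also holds in expectation, and almost surely for all large $n$. For $2\le s\le3$ these statements hold with $h^{2s-2}\log n$ in place of $a_n(\log n)$.
\item[(c)] (Limit law) If $h=n^{-1/(2s+d)}$, $b=h/\log n$ and $\hat v=\int\hat\psi_x^2\hat f\,d\nu$, then $\sqrt{n_2/\hat v}\,(T_n(x)-D_f(x))$ converges in law to $N(0,1)$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds}

The rates cannot be improved, even in a small neighbourhood of a given smooth density.

\begin{theorem}\label{t:low}
Let $f_0$ be a smooth positive density, $\eta>0$ and $x\in M$. Let $\mathcal U_s$ be the set of smooth positive densities with $\|f-f_0\|_{C^s}\le\eta$. There is $c>0$, depending also on $f_0$, $\eta$ and $x$, such that for all large $n$ and every estimator $T$:
\begin{itemize}
\item[(a)] if $s>3$, then $\sup_{f\in\mathcal U_s}\PP_f\big(|T(x)-D_f(x)|\ge ca_n(1)\big)\ge1/4$;
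\item[(b)] if $s>3$, then $\sup_{f\in\mathcal U_s}\PP_f\big(\|T-D_f\|_\infty\ge ca_n(\log n)\big)\ge1/4$;
\item[(c)] if $d=2$, then $\sup_{f\in\mathcal U_2}\PP_f\big(|T(x)-D_f(x)|\ge cn^{-4/9}\big)\ge1/4$.
\end{itemize}
\end{theorem}

Taking $f_0$ uniform and using Theorem \ref{t:up}, we obtain the minimax rates.

\begin{corollary}\label{c:mm}
Let $s>3$ and $R>\max\{\nu(M),1/\nu(M)\}$. For every $x\in M$,
\[
\inf_T\sup_{f\in\F_s(R)}\EE_f|T(x)-D_f(x)|\asymp a_n(1),\qquad
\inf_T\sup_{f\in\F_s(R)}\EE_f\|T-D_f\|_\infty\asymp a_n(\log n).
\]
\end{corollary}

Statement \eqref{claim} concerns a fixed density, so a minimax bound alone does not refute it. Since Theorem \ref{t:low} is local, it also yields a result for fixed densities. Let $\mathcal P_k$ be the space of positive $C^k$ densities with the $C^k$ topology. It is a Baire space, being open in a closed affine subspace of $C^k(M)$.

\begin{corollary}\label{c:false}
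Fix $x\in M$ and any sequence of estimators $S_n$. Assume that either
\begin{itemize}
\item[1)] $k=2$ and $\beta_n=n^\kappa$ with $\kappa>4/9$, or
\item[2)] $k=\infty$, $d\ge3$ and $\beta_n=\sqrt n/\log n$.
\end{itemize}
Then the densities for which $\beta_n(S_n-D_f(x))\to0$ in probability form a meagre subset of $\mathcal P_k$. In particular, \eqref{claim} fails for a dense set of densities on every $M$, including round spheres, which satisfy Condition I.
\end{corollary}

\section{Concluding remarks}

Learning the metric changes the order of the error of the lens depth. For $s>3$ the loss with respect to $n^{-1/2}$ at a point is exactly $\sqrt{\log n}$ on surfaces, and a power of $n$ in higher dimensions. For $2\le s\le3$ our upper and lower bounds do not match. Theorem \ref{t:low}(c) shows that some smoothness restriction is needed in Corollary \ref{c:mm}, since its formula fails for $s=d=2$. We have not determined the exact rate of $\WLDn$, nor treated unknown manifolds. The lower bounds apply to both of these problems.

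\section*{Appendix}

\textit{Geometric preliminaries}

Let $f\in\F_2(R)$ be smooth. Geometric notions refer to $G=G_f$, whose distance and volume are $\rho$ and $\mu$. Thus $d\mu=f^{1-p}d\nu$ and $P=P_f=q\,d\mu$, with $q=f^p$. For $e$ in the unit sphere $S_y\subset T_yM$, let $\gamma_{y,e}(t)=\exp_y(te)$, let $\tau(y,e)$ be its cut time, and put $J(y,e,t)=t^{d-1}|\det D\exp_y(te)|$ for all $t\ge0$. A unique minimizing geodesic from $y$ to $z$ is denoted by $[y,z]$.

In a fixed atlas the Christoffel symbols of $G$ are bounded in $C^1$, uniformly in $f$. The curvature and diameter are uniformly bounded, and the volume is bounded below. The following standard facts (see \cite{petersen}) therefore hold with uniform constants, for times in a bounded interval.
\begin{itemize}
\item[(G1)] (Gronwall) The geodesic flow is Lipschitz. If a unit speed curve with geodesic curvature at most $\epsilon$ and a unit speed geodesic leave a point at angle $\theta$, their distance at time $t$ is at most $C(\theta t+\epsilon t^2)$.
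\item[(G2)] (Cheeger, Rauch) There is $i_0\in(0,1]$ such that each $\exp_y$ is a $2$-bi-Lipschitz diffeomorphism between the balls of radius $2i_0$.
\item[(G3)] (Polar coordinates) On $0<t<\tau(y,e)$ we have $d\mu=J\,dt\,de$, and these coordinates cover almost all of $M$. At $z=\gamma_{y,e}(t)$, $\rho$ is smooth near $(y,z)$, with $\nabla_y\rho=-e$ and $\nabla_z\rho=\dot\gamma_{y,e}(t)$. By the Jacobi equation, $J$ is bounded and Lipschitz in $t$, also beyond the cut time. By Bishop's comparison, $J(y,e,t')/J(y,e,t)\le Ct^{1-d}$ for $t\le t'<\tau(y,e)$.
\item[(G4)] (Hessian comparison, Toponogov) In coordinates, $\rho(o,\cdot)$ is semiconcave with constant $C/\lambda$ where it exceeds $\lambda$. If two minimizing segments of length $t$ leave a point at angle $\pi-\theta$, their ends are at distance at most $2t-ct\theta^2$.
\item[(G5)] A geodesic of $(1+\phi)^2G$, parametrized by $G$-arclength, has as $G$-acceleration the normal part of $\nabla\log(1+\phi)$.
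\end{itemize}
By (G3), for all $y\in M$, $r\ge 0$ and $t>0$,
\begin{equation}\label{shell}
\mu\{z:|\rho(y,z)-r|\le t\}\le Ct .
\end{equation}

\textit{Proof of Proposition \ref{p:stab}}

Comparing lengths of curves gives $\|\rho_f-\rho_{\tilde f}\|_\infty\le C\|f-\tilde f\|_\infty$. By approximation, \eqref{shell} therefore extends to all $f\in\F_2(R)$. If $|F_{f,x}(y,z)|\le t$, then $\rho_f(y,z)$ is within $t$ of $\rho_f(x,y)$ or of $\rho_f(x,z)$. Now \eqref{shell} and Fubini's theorem give (a). Part (b) follows from (a), since $\|F_{f,x}-F_{\tilde f,x'}\|_\infty\le C(\|f-\tilde f\|_\infty+\rho_1(x,x'))$. \QEDB

\textit{Proof of Proposition \ref{p:graph}}

Let $U_n(x,t)$ be the proportion of pairs $i<j$ with $F_{f,x}(X_i,X_j)\ge t$. Apply Hoeffding's inequality for $U$-statistics on a grid of mesh $1/n$ in $(x,t)$, and then the Borel--Cantelli lemma. The function $U_n$ is monotone in $t$ and $F_{f,x}$ is Lipschitz in $x$. With Proposition \ref{p:stab}(a), this gives almost surely, for large $n$ and all $x,t$,
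\[
|U_n(x,t)-D_f(x)|\le C\big(|t|+\sqrt{\log n/n}\big).
\]
The stated bound follows from $U_n(x,2\Delta_n+1/n)\le\WLDn(x)\le U_n(x,-2\Delta_n)$.

Fix a small $b>0$. Theorem \ref{t:hdh} gives almost sure uniform convergence of the rescaled $L_p$ on $\{\rho_1\ge b\}$. Almost surely, for large $n$, every $y$ has a sample point $X_j$ with $2b\le\rho_1(y,X_j)\le3b$. If $\rho_1(y,z)<b$, then $n^\alpha L_p(y,z)\le n^\alpha(L_p(y,X_j)+L_p(X_j,z))\le Cb$. Hence $\limsup\Delta_n\le Cb$, and we let $b\to0$. \QEDB

\medskip
Theorem \ref{t:exp} requires three lemmas. The first linearizes the distance away from the cut locus.

\begin{lemma}\label{l:dist}
Let $\phi$ be smooth with $\|\phi\|_{C^1}\le\epsilon$, where $\epsilon$ is small enough, and let $\tilde\rho$ be the distance of $(1+\phi)^2G$. If $z=\gamma_{y,e}(r)$ with $0<r<\tau(y,e)$, then
\[
0\le\Gamma(y,z):=r+\int_{[y,z]}\phi-\tilde\rho(y,z)\le\frac{C\epsilon^2}{\min\{r,\tau(y,e)-r\}} .
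\]
\end{lemma}

\textit{Proof.} Using $\gamma=\gamma_{y,e}$ as a competitor gives $\Gamma\ge0$. Let $\tilde\gamma:[0,\tilde r]\to M$ be a $\tilde\rho$-minimizer running from $z$ to $y$, parametrized by $G$-arclength. Then $0\le\tilde r-r\le C\epsilon$, and by (G5) its geodesic curvature is $O(\epsilon)$. Let $\theta$ be the angle between $\dot{\tilde\gamma}(0)$ and $-\dot\gamma(r)$. Comparing $\tilde\gamma(t)$ with $\gamma(r-t)$ by (G1), we get
\begin{equation}\label{upper}
\Gamma(y,z)+(\tilde r-r)=\int_{[y,z]}\phi-\int_{\tilde\gamma}\phi\le C\epsilon(\theta+\epsilon).
\end{equation}
Put $t=\min\{r,\tau(y,e)-r,i_0\}$ and write $\tilde\gamma(t)=\exp_z\xi$ with $|\xi|\le t$. By (G1) and (G2), $|\xi-t\dot{\tilde\gamma}(0)|\le C\epsilon t^2$. So $|\xi|\ge t/2$, and the angle $\theta'$ between $\xi$ and $-\dot\gamma(r)$ satisfies $|\theta'-\theta|\le C\epsilon$. Since $\gamma$ minimizes up to time $r+|\xi|$, (G4) gives
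\[
r+|\xi|\le\rho(y,\tilde\gamma(t))+\rho\big(\tilde\gamma(t),\gamma(r+|\xi|)\big)\le\tilde r-t+2|\xi|-c|\xi|\theta'^2 .
\]
Thus $\tilde r-r\ge ct\theta'^2$. With \eqref{upper} this yields $t\theta'^2\le C\epsilon(\theta'+\epsilon)$, and hence $\theta\le C\epsilon/t$. Substitute this in \eqref{upper}. \QEDB

Now fix $x$ and write $r(y)=\rho(x,y)$ and $\Phi(y,z)=\rho(y,z)-r(y)$. For $y\ne x$ outside the cut locus of $x$, let $e_y=-\nabla r(y)$, so that $\gamma_{y,e_y}(r(y))=x$. On the unit tangent bundle define the finite measure
\[
d\sigma(y,e)=J(y,e,r(y))\,de\,d\mu(y).
\]
The second lemma says that few pairs on $\{\Phi=0\}$ are close to the cut locus. The corresponding bound for a single $y$ can fail, as it does on real projective space, so the integration in $y$ is needed.

\begin{lemma}\label{l:cut}
For all $t>0$, $\ \sigma\{(y,e):|\tau(y,e)-r(y)|\le t\}\le Ct$.
\end{lemma}

\textit{Proof.} We may assume $t\le1$. We integrate by parts along a vector field transversal to $\{\Phi=0\}$. Taking linear combinations of $d$ fixed fields, choose vector fields $Z_y$ on $M$ with $\|Z_y\|_{C^1}\le C$ and $Z_y(x)=\dot\gamma_{y,e_y}(r(y))$. By (G1), for some constant $C_1$,
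\[
\langle Z_y,\dot\gamma_{y,e}(r(y))\rangle\ge1-C_1|e-e_y|\ge\tfrac12-C_1^2(1-\langle e,e_y\rangle).
\]
Therefore
\[
Q(y,e,u)=\langle Z_y,\dot\gamma_{y,e}(u)\rangle+C_1^2(1-\langle e,e_y\rangle)
\]
is bounded, Lipschitz in $u$, and at least $1/2$ at $u=r(y)$.

Let $\chi(u)=(2t-|u|)_+$ and $U(y)=\int\chi(\Phi(y,z))\,d\mu(z)$. The function $U$ is Lipschitz, and $0\le U\le Ct^2$ by \eqref{shell}. Wherever $r$ is smooth, $U$ may be differentiated under the integral, because spheres and cut loci are null sets. Consider
\[
I=\iint\Big[\langle Z_y,\nabla_z\chi(\Phi)\rangle+C_1^2\langle e_y,\nabla_y\chi(\Phi)\rangle\Big]\,d\mu(z)\,d\mu(y).
\]
The first term equals $-\iint\chi(\Phi)\operatorname{div}Z_y=O(t^2)$. In polar coordinates at $x$, the second equals
\[
-C_1^2\int_{S_x}\int_0^{\tau(x,a)}\partial_u\big[U(\gamma_{x,a}(u))\big]\,J(x,a,u)\,du\,da ,
\]
which is $O(\|U\|_\infty)$ after integrating by parts in $u$. Hence $I=O(t^2)$.

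On the other hand, polar coordinates at $y$ give
\[
I=\int_M\int_{S_y}\int_0^{\tau(y,e)}\chi'(u-r(y))\,(QJ)(y,e,u)\,du\,de\,d\mu(y).
\]
Replacing $QJ$ by its value at $u=r(y)$ changes this by $O(t^2)$. It follows that
\[
\int\big[\chi(\tau(y,e)-r(y))-\chi(-r(y))\big]\,Q(y,e,r(y))\,d\sigma=O(t^2).
\]
The term with $\chi(-r(y))$ is $O(t^2)$ by \eqref{shell}. We conclude using $Q(y,e,r(y))\ge1/2$ and $\chi\ge t\I_{[-t,t]}$. \QEDB

The third lemma handles the corner created by the maximum in $F_{f,x}$.

\begin{lemma}\label{l:equi}
For all $t>0$, $\ \mu^{\otimes2}\{(y,z):|\Phi(y,z)|\le t,\ |r(z)-r(y)|\le t\}\le Ct^2$.
\end{lemma}

\textit{Proof.} The part with $r(y)\le2t$ has measure $O(t^2)$ by \eqref{shell}. Let $E_\lambda$ be the part with $\lambda<r(y)\le2\lambda$, where $\lambda=2^kt$, $k\ge1$, is at most the diameter. On $E_\lambda$ the functions $u_1=\rho(y,z)$, $u_2=r(y)$ and $u_3=r(z)$ lie in $[\lambda/2,3\lambda]$. We discard the null set where one of them is not smooth.

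Let $\Psi=(u_1-u_2,u_3-u_2)$. The gradient of a distance in either variable is a unit vector, so
\[
|a\nabla\Psi_1+b\nabla\Psi_2|^2\ge(|a|-|a+b|)^2+(|a|-|b|)^2\ge c(a^2+b^2).
\]
The last inequality holds because $|a|=|b|=|a+b|$ forces $a=b=0$. In coordinates, both singular values of $D\Psi$ are therefore at least some $c_0>0$.

Fix a small $\eta>0$. Split $E_\lambda$ into at most $C(\eta)$ measurable pieces, each contained in a product of coordinate balls of radius $\eta\lambda$, and on each of which every $Du_i$ oscillates by at most $\eta$. For $w,w'$ in one piece, (G4) gives
\[
u_i(w')\le u_i(w)+Du_i(w)(w'-w)+C|w'-w|^2/\lambda .
\]
For $u_1$ this uses $\rho(y',z')\le\rho(y',o)+\rho(o,z')$, where $o$ is the midpoint of $[y,z]$ and $w=(y,z)$. Applying the inequality also with $w$ and $w'$ exchanged, we get, for any fixed $w_0$ in the piece,
\[
|\Psi(w')-\Psi(w)-D\Psi(w_0)(w'-w)|\le C\eta|w'-w|,
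\]
with $C$ independent of $\eta$. Choose $\eta$ with $C\eta\le c_0/2$, and let $\Pi$ be the plane orthogonal to $\ker D\Psi(w_0)$. Then $|\Psi(w')-\Psi(w)|\ge c_0|w'-w|/2$ whenever $w'-w\in\Pi$. So the piece meets each translate of $\Pi$ in a set of diameter $O(t)$. By Fubini's theorem, $\mu^{\otimes2}(E_\lambda)\le Ct^2\lambda^{2d-2}$. Since $d\ge2$, the sum over $\lambda$ is $O(t^2)$. \QEDB

\textit{Proof of Theorem \ref{t:exp}}

\textit{Step 1: the function $\psi_{f,x}$.} Put $z_0=\gamma_{y,e}(r(y))$ and
\begin{gather*}
\omega(y,e)=q(y)q(z_0)\I\{r(z_0)\le r(y)\},\qquad \omega_0=\omega\,\I\{r(y)<\tau(y,e)\},\\
W(y)=\int_{S_y}\omega_0(y,e)J(y,e,r(y))\,de .
\end{gather*}
Let $(t,e)$ be the polar coordinates of $u$ around $y$ in the first formula below, and let $(t,a)$ be those of $u$ around $x$ in the second. Define
\begin{align*}
k_1(u)&=\int_M\I\{t<r(y)\}\,\omega_0(y,e)\frac{J(y,e,r(y))}{J(y,e,t)}\,d\mu(y),\\
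k_2(u)&=\int_t^{\tau(x,a)}W(\gamma_{x,a}(t'))\frac{J(x,a,t')}{J(x,a,t)}\,dt',
\end{align*}
with $k_2=0$ on the cut locus of $x$. By Fubini's theorem, for continuous $\phi$,
\begin{equation}\label{kernels}
\int\omega_0\Big(\int_{[y,z_0]}\phi\Big)d\sigma=\int\phi k_1\,d\mu,\qquad
\int W(y)\Big(\int_{[x,y]}\phi\Big)d\mu(y)=\int\phi k_2\,d\mu .
\end{equation}
With $k_0(u)=P\{z:F_{f,x}(u,z)\ge0\}$, set
\begin{equation}\label{psi}
\psi_{f,x}=2k_0+2\alpha f^{-p}(k_2-k_1).
\end{equation}
By (G3), $0\le k_1(u)\le C\int\rho(y,u)^{1-d}d\mu(y)\le C$ and $0\le k_2(u)\le Cr(u)^{1-d}$. If $r(y)\le i_0$ and $|e-e_y|\le1/2$, then (G2) gives $r(y)<\tau(y,e)$ and $r(z_0)\le2r(y)|e-e_y|\le r(y)$. Hence
\begin{equation}\label{W}
W(y)\ge c\qquad\text{when } i_0/2\le r(y)\le i_0 .
\end{equation}
It follows that $k_2(u)\ge c\,r(u)^{1-d}$ for $r(u)\le i_0/2$, which proves \eqref{pole}.

\textit{Step 2: reduction to $\{\Phi=0\}$.} By Proposition \ref{p:stab}(b) and the integrability of $\psi_{f,x}$, it suffices to treat smooth $\tilde f$ and small $\epsilon$. We have $G_{\tilde f}=(1+\phi)^2G$, where
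\[
\phi=(\tilde f/f)^{-\alpha}-1=-\alpha(\tilde f-f)/f+O(\epsilon^2),\qquad\|\phi\|_{C^1}\le C\epsilon .
\]
A tilde marks objects computed with $\tilde f$. Let
\[
\ell(y,e)=\int_0^{r(y)}\phi(\gamma_{y,e}(t))\,dt-\int_{[x,y]}\phi .
\]
Put $\delta=C_0\|\tilde f-f\|_\infty$, with $C_0$ so large that $|\tilde\rho-\rho|\le\delta/2$ and $|\ell|\le\delta$.

Let $A=\{F_{f,x}\ge0\}$. By Proposition \ref{p:stab}(a), $A\triangle\tilde A$ has measure $O(\delta)$. Using the symmetry in $y$ and $z$,
\[
D_{\tilde f}(x)-D_f(x)=2\int k_0(\tilde f-f)\,d\nu+2\iint\I\{r(z)\le r(y)\}(\I_{\tilde A}-\I_A)\,dP^{\otimes2}+O(\delta^2).
\]
Write $z=\gamma_{y,e}(t)$ with $t<\tau(y,e)$, so that $\Phi=t-r(y)$ and $\rho(z,z_0)\le|\Phi|$. We compare the last integrand with
\[
\I\{r(z_0)\le r(y)\}\big(\I\{\tilde\Phi\ge0\}-\I\{\Phi\ge0\}\big).
\]
Both vanish if $|\Phi|>\delta$. If $|\Phi|\le\delta$, both vanish when $r(z)>r(y)+\delta$, and they agree when $r(z)<r(y)-\delta$. By Lemma \ref{l:equi}, exchanging them costs $O(\delta^2)$. Only times with $|t-r(y)|\le\delta$ contribute, so replacing $q(z)J(y,e,t)$ by its value at $t=r(y)$ also costs $O(\delta^2)$. Therefore
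\begin{equation}\label{reduction}
D_{\tilde f}(x)-D_f(x)=2\int k_0(\tilde f-f)\,d\nu+2\int\omega H\,d\sigma+O(\delta^2),
\end{equation}
where
\[
H(y,e)=\int_0^{\tau(y,e)}\Big(\I\{\tilde\Phi(y,\gamma_{y,e}(t))\ge0\}-\I\{t\ge r(y)\}\Big)dt,\qquad|H|\le2\delta .
\]

\textit{Step 3: linearization.} Write $y=\gamma_{x,a}(r(y))$ with $r(y)<\tau(x,a)$, and let
\[
m(y,e)=\min\{r(y),\ \tau(x,a)-r(y),\ |\tau(y,e)-r(y)|\}.
\]
Polar coordinates at $x$ and Lemma \ref{l:cut} give $\sigma\{m\le t\}\le Ct$. We claim that
\begin{equation}\label{H}
\big|H-\ell\,\I\{r(y)<\tau(y,e)\}\big|\le C\min\{\epsilon,\epsilon^2/m\}.
\end{equation}
Both $H$ and $\ell$ are $O(\epsilon)$, so we may assume $m>2\delta$. If $\tau(y,e)<r(y)$, then $H=0$. Otherwise Lemma \ref{l:dist}, applied to $(x,y)$ and to $(y,\gamma_{y,e}(t))$, gives
\[
\tilde\Phi(y,\gamma_{y,e}(t))=t-r(y)+\ell+O(\epsilon^2/m)\qquad\text{for }|t-r(y)|\le\delta .
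\]
As $|\ell|\le\delta$, we get $H=\ell+O(\epsilon^2/m)$, which proves \eqref{H}.

Summing over the dyadic ranges of $m$, the $\sigma$-integral of the right side of \eqref{H} is $O(\epsilon^2\log(1/\epsilon))$. By \eqref{kernels},
\[
\int\omega_0\ell\,d\sigma=\int\phi\,(k_1-k_2)\,d\mu=\alpha\int f^{-p}(k_2-k_1)(\tilde f-f)\,d\nu+O(\epsilon^2).
\]
Inserting these two facts in \eqref{reduction} gives \eqref{expansion}. \QEDB

\textit{Proof of Theorem \ref{t:up}}

Write $h=(\Lambda/n)^{1/(2s+d)}$. In each chart we have an ordinary kernel estimator of the compactly supported $C^s$ function $\pi_ifm_i$. Taylor's formula gives $\|\EE\hat f-f\|_{C^j}\le Ch^{s-j}$ for $j\le2$. The derivatives of order $j$ of the contribution of one observation are $O(h^{-d-j})$ and have variance $O(h^{-d-2j})$. In particular,
\begin{equation}\label{mean}
\sup_u\EE|\hat f(u)-f(u)|\le Ch^s .
\end{equation}
Bernstein's inequality on a grid of polynomial size gives an event $\Omega_n$, depending on the first $n_1$ observations and of probability at least $1-n^{-2}$, on which
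\begin{equation}\label{pilot}
\|\hat f-f\|_{C^j}\le Ch^{s-j}\sqrt{\log n/\Lambda},\qquad j=0,1,2 .
\end{equation}
In every case considered, including $s=2$ in (b), this implies $\hat f\in\F_2(R')$ for large $R'$ and $n$. We always have $|T_n|\le C(1+b^{1-d})\le Cn$. Events of probability $O(n^{-2})$ thus contribute only $O(1/n)$ to the risks.

On $\Omega_n$ apply Theorem \ref{t:exp} at the smooth density $\hat f$. This gives $T_n(x)-D_f(x)=I+II+III$, where
\[
I=\frac1{n_2}\sum_{j>n_1}\hat\psi_x(X_j)-\int\hat\psi_xf\,d\nu,\qquad
II=\int_{B(x,b)}\psi_{\hat f,x}(\hat f-f)\,d\nu,
\]
and $|III|\le Ch^{2s-2}(\log n)^2/\Lambda$. For $s>3$ we have $III=o(h^{s+1})$. Put $v(b)=b^{2-d}$ if $d\ge3$ and $v(b)=\log(1/b)$ if $d=2$. By \eqref{pole},
\begin{equation}\label{moments}
\int|\hat\psi_x|\,d\nu\le C,\qquad\int\hat\psi_x^2\,d\nu\asymp v(b),\qquad\|\hat\psi_x\|_\infty\le Cb^{1-d}.
\end{equation}
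Note also that $\int_{B(x,b)}\rho_1(x,\cdot)^{1-d}d\nu\le Cb$ and $h^{s+1}\le a_n(\Lambda)\asymp\sqrt{\Lambda v(h)/n}$.

\begin{itemize}
\item[(a)] Conditioning on the first half of the sample, $\EE(|I|\I_{\Omega_n})\le C\sqrt{v(h)/n}$. By \eqref{pole} and \eqref{mean}, $\EE(|II|\I_{\Omega_n})\le Cbh^s=Ch^{s+1}$.

\item[(b)] By \eqref{pilot}, $|II|\le Ch^{s+1}$ for all $x$. By Bernstein's inequality, with conditional probability at least $1-n^{-2}$, at all points of the net,
\[
|I|\le C\sqrt{v(h)\log n/n}+Ch^{1-d}\log n/n\le Ca_n(\log n).
\]
Passing from the net to $M$ costs $O(1/n)$ by Proposition \ref{p:stab}(b). The almost sure statement follows from the Borel--Cantelli lemma. For $2\le s\le3$, all three terms are $O(h^{2s-2}\log n)$.

\item[(c)] As in (a), $II+III=O_{\PP}(h^{s+1})$, and now $h^{s+1}=o(\sqrt{v(b)/n})$. On $\Omega_n$, by \eqref{pilot} and \eqref{moments}, the conditional variance of $\hat\psi_x(X_n)$ is $\hat v(1+o(1))\asymp v(b)$. The conditional Berry--Esseen bound for $I$ is at most $Cb^{1-d}/\sqrt{nv(b)}\le C(nb^d)^{-1/2}$, which tends to zero. \QEDB
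\end{itemize}

\textit{Proof of Theorem \ref{t:low}}

Here constants may depend on $f_0$, and the geometry is that of $G_{f_0}$. We use Le Cam's method. Suppose that the depths of finitely many densities all differ from $D_{f_0}$ by at least $2\varepsilon$ in the loss considered. Suppose also that the average of their $n$-fold product laws has $\chi^2$-divergence at most $1$ from $P_{f_0}^{\otimes n}$. The total variation distance is then at most $1/2$. Consider the test that accepts $f_0$ when $T$ is at distance less than $\varepsilon$ from $D_{f_0}$. Its two error probabilities add up to at least $1/2$. So, under $f_0$ or under one of the alternatives, $T$ errs by at least $\varepsilon$ with probability at least $1/4$.

\textit{Parts (a) and (b).} Take $\Lambda=1$ for (a) and $\Lambda=\log n$ for (b). Let $\zeta\ge0$ be smooth, nonzero and supported in $(1/2,1)$. Let $\vartheta=1/(8s+8d)$, $h=(\Lambda/n)^{1/(2s+d)}$, and let $\lambda>0$ be a small constant. For $y\in M$ define
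\[
\xi_y=\begin{cases}\lambda h^s\zeta(\rho_1(y,\cdot)/h),& d\ge3,\\[4pt]
\displaystyle\lambda\sqrt{\frac{\Lambda}{n\log n}}\sum_{k:\ n^\vartheta\le2^k\le n^{2\vartheta}}2^k\zeta(2^k\rho_1(y,\cdot)),& d=2.\end{cases}
\]
For large $n$, $\xi_y$ is smooth and supported in $B(y,n^{-\vartheta})$, and
\begin{gather*}
\|\xi_y\|_{C^s}\le C\lambda,\qquad n\int \xi_y^2\,d\nu\le C\lambda^2\Lambda,\qquad\int\rho_1(y,\cdot)^{1-d}\xi_y\,d\nu\ge c\lambda a_n(\Lambda),\\
\int \xi_y\,d\nu+\|\xi_y\|_{C^1}^2\log n=o(a_n(\Lambda)).
\end{gather*}
For $d\ge3$ these follow by scaling, the last because $2s-2>s+1$. For $d=2$ the sum has of order $\log n$ terms with disjoint supports. Each term has squared $L^2$ norm of order one, and integral of order one against $\rho_1(y,\cdot)^{-1}$. Moreover $\|\xi_y\|_{C^s}\le C\lambda n^{-1/4}$, $\|\xi_y\|_{C^1}\le Cn^{-2/5}$ and $\int\xi_y\,d\nu\le Cn^{-1/2-\vartheta}$.

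For small $\lambda$, the density $f_y=(1-\int \xi_y\,d\nu)f_0+\xi_y$ belongs to $\mathcal U_s$. Theorem \ref{t:exp} gives $D_{f_y}(y)-D_{f_0}(y)\ge c\lambda a_n(\Lambda)$ for large $n$. In (a) use the single alternative $f_x$, so that $N=1$. In (b) use $N\ge cn^{\vartheta d}$ points $y$ for which the $\xi_y$ have disjoint supports. Since
\[
\int\frac{f_yf_{y'}}{f_0}\,d\nu=1+\int\frac{\xi_y\xi_{y'}}{f_0}\,d\nu-\int \xi_y\,d\nu\int \xi_{y'}\,d\nu,
\]
the divergence is at most $(e^{C\lambda^2\Lambda}-1)/N$. In both cases this is at most $1$ for small $\lambda$ and large $n$.

\textit{Part (c).} We perturb $f_0$ along thin strips pointing towards $x$. Paths from $x$ can exploit the strips, while other paths cross them and gain almost nothing.

In polar coordinates $(t,\theta)$ at $x$ we have $G=dt^2+J^2d\theta^2$. Let $\zeta\ge0$ be smooth, nonzero and supported in $(i_0/4,i_0/2)$, and put $w=\zeta(t)/(qJ)$. Let $\xi$ be smooth, nonzero and supported in $(0,1)$, with $\int\xi=0$. Take $N=\lceil n^{2/9}\rceil$ and $h=2\pi/N$. For signs $\varsigma_0,\dots,\varsigma_{N-1}$ define
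\[
f_\varsigma=f_0\,(1+\lambda h^2\,\Xi w),\qquad\Xi(\theta)=\sum_j\varsigma_j\,\xi(\theta/h-j).
\]
Thus $f_\varsigma=f_0+\sum_j\varsigma_j\xi_j$, where the $\xi_j$ have disjoint supports. They have integral zero, because $f_0\,d\nu=qJ\,dt\,d\theta$. Also $\|f_\varsigma-f_0\|_{C^2}\le C\lambda$ and $v_j:=\int\xi_j^2/f_0\,d\nu\le C\lambda^2h^5$. For independent uniform signs $\varsigma,\varsigma'$,
\[
1+\chi^2=\EE\Big(1+\sum_j\varsigma_j\varsigma_j'v_j\Big)^n\le\prod_j\cosh(nv_j)\le\exp(C\lambda^4n^2h^9).
\]
Fix $\lambda$ so small that $\chi^2\le1$ and $f_\varsigma\in\mathcal U_2$. It remains to prove that, along any sequence of sign vectors,
\begin{equation}\label{gap}
D_{f_\varsigma}(x)-D_{f_0}(x)\ge ch^2-o(h^2),
\end{equation}
with $c$ independent of the signs.

We use \eqref{reduction} with $\tilde f=f_\varsigma$. Here $\delta=O(h^2)$, $\phi=-\alpha\lambda h^2\Xi w+O(h^4)$ and $\|\phi\|_{C^1}=O(h)$. The function $\Xi$ is bounded and has a periodic primitive of size $O(h)$. Hence $\Xi w\to0$ weakly-$*$ in $L^\infty$, and
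\begin{equation}\label{weak}
\int k_0(f_\varsigma-f_0)\,d\nu=o(h^2),\qquad\int\phi k_2\,d\mu=o(h^2).
\end{equation}

Discard the pairs $(y,e)$ with $\tau(y,e)=r(y)$, which form a $\sigma$-null set by Lemma \ref{l:cut}. Discard also those whose complete geodesic passes through $x$. These form a smooth image of $S_x\times\mathbb R$ in a three-dimensional bundle, and so a null set. Fix a remaining pair. If $\tau(y,e)<r(y)$, then $H(y,e)=0$ for small $h$.

Suppose $r(y)<\tau(y,e)$. The geodesic $[y,z_0]$ is nowhere radial in the annulus $\{i_0/4\le r\le i_0/2\}$, since otherwise its extension would meet $x$. Consider $\tilde\rho$-minimizers from $y$ to $\gamma_{y,e}(t)$, with $|t-r(y)|\le\delta$. By (G5) they have geodesic curvature $O(h)$. By Arzel\`a--Ascoli and the uniqueness of $[y,z_0]$, they converge to it in $C^1$, uniformly in $t$. So along them, near the support of $w$, $|\dot\theta|$ is bounded below and $\ddot\theta$ is bounded, with constants depending on $(y,e)$. Integrating by parts with the primitive of $\Xi$ shows that the integral of $\phi$ along each of them is $O(h^3)$. The same holds along $\gamma_{y,e}|_{[0,t]}$. Therefore $\tilde\rho(y,\gamma_{y,e}(t))=t+O(h^3)$, and
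\[
H(y,e)=r(y)-\tilde r(y)+O(h^3).
\]
Both $H$ and $r-\tilde r$ are $O(h^2)$ uniformly, and $r(y)-\tilde r(y)=\Gamma(x,y)-\int_{[x,y]}\phi$. Dominated convergence in \eqref{reduction}, together with \eqref{kernels} and \eqref{weak}, gives
\begin{equation}\label{gain}
D_{f_\varsigma}(x)-D_{f_0}(x)=2\int W(y)\,\Gamma(x,y)\,d\mu(y)+o(h^2).
\end{equation}

The integrand is nonnegative. Let $y$ have coordinates $(r,\theta)$, with $i_0/2\le r\le i_0$. Since $\partial_\theta^2\phi$ is bounded, for any $v\in\mathbb R$ the curve $t\mapsto(t,\theta+v\zeta(t))$ from $x$ to $y$ has perturbed length at most
\[
r+\int_{[x,y]}\phi+v\int\zeta(t)\,\partial_\theta\phi(t,\theta)\,dt+Cv^2 .
\]
Optimizing in $v$ gives $\Gamma(x,y)\ge c\big(\int\zeta\,\partial_\theta\phi\,dt\big)^2$. In the $j$th sector,
\[
\partial_\theta\phi=-\alpha\lambda h\,\varsigma_j\,\xi'(\theta/h-j)\,w+O(h^2).
\]
Hence $\Gamma(x,y)\ge ch^2$ on the fixed proportion of angles where $|\xi'(\theta/h-j)|\ge\|\xi'\|_\infty/2$. With \eqref{W} and \eqref{gain} this proves \eqref{gap}. Finally, $h^2\asymp n^{-4/9}$. \QEDB

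\textit{Proof of Corollary \ref{c:false}}

The set in question is contained in the union over $N$ of
\[
\mathcal A_N=\big\{f\in\mathcal P_k:\ \PP_f(\beta_n|S_n-D_f(x)|>1)\le1/5\ \text{ for all }n\ge N\big\}.
\]
If $f_j\to f$ in $\mathcal P_k$, then $D_{f_j}(x)\to D_f(x)$, and $P_{f_j}^{\otimes n}\to P_f^{\otimes n}$ in total variation for each $n$. By Fatou's lemma, $\mathcal A_N$ is closed.

Suppose that $\mathcal A_N$ has an interior point. Smooth densities are dense, so it has a smooth interior point $f_0$. In case 1), $\mathcal A_N$ then contains a set $\mathcal U_s$ for every $s\ge2$. For $d=2$ this contradicts Theorem \ref{t:low}(c). For $d\ge3$, the exponent $(s+1)/(2s+d)$ tends to $4/(d+6)\le4/9$ as $s\downarrow3$. Thus $\beta_na_n(1)\to\infty$ for some $s>3$, contradicting Theorem \ref{t:low}(a). In case 2), $\mathcal A_N$ contains a set $\mathcal U_s$ for some $s>3$. Since $(s+1)/(2s+d)<1/2$, Theorem \ref{t:low}(a) is again contradicted. Hence every $\mathcal A_N$ is nowhere dense.

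The sequences $n^\kappa$ with $4/9<\kappa<1/2$ and $\sqrt n/\log n$ are admissible in \eqref{claim}, which gives the last assertion. \QEDB

\end{document}
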